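# THE SPEED OF ESCAPE OF LINESEARCH-FREE ALGORITHMS FOR UNSOLVABLE PSEUDOMONOTONE VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract:** Hai [Pac. J. Optim. 17 (2021) 269–288] proved that his two linesearch-free algorithms converge exactly when the pseudomonotone variational inequality is solvable. We study how fast they reveal that it is not. Suppose that the mapping is bounded and uniformly continuous on $\mathbb R^m$ and that the residual is bounded away from zero. Let $R_k$ be the largest distance from the starting point reached in $k$ iterations. Then $R_k$ grows at least like $\sqrt k$, and linearly if $m\le2$. Our main result is that, for $m=3$, $R_k\ge ck^{3/4}$ for some $c>0$ and infinitely many $k$, and that there is a problem with $R_k=O(k^{3/4})$. Further examples show that no lower bound of higher order than $\sqrt k$ holds for all large $k$ when $m=3$, and that $R_k=O(k^{1/2+\varepsilon})$ is possible when $m$ is large. The examples are unconstrained, $1/2$-Hölder continuous, and valid for all step sizes in $(0,1]$.

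**Key words:** *variational inequality, pseudomonotonicity, extragradient algorithm, unsolvable problem, escape rate*

**Mathematics Subject Classification:** *47J20, 47H05, 65K15*

## 1 Introduction

Given a nonempty closed convex set $C\subset\mathbb R^m$ and a mapping $A:\mathbb R^m\to\mathbb R^m$, consider the problem

$$\text{find } x^*\in C \text{ such that } \langle A(x^*),y-x^*\rangle\ge0\quad\forall y\in C.\tag{VI(A,C)}$$

Korpelevich's extragradient algorithm [9] and its one-projection variants by Censor et al. [5] and Tseng [15] use, in their basic form, a Lipschitz constant of $A$. Hai [7] removed this requirement without a line search. Starting from $x^0\in C$, $\alpha_0>0$ and $\xi,\rho\in(0,1)$, his algorithms compute

$$\lambda_k=\frac{\alpha_k}{\max\{1,\|A(x^k)\|\}},\qquad y^k=P_C\big(x^k-\lambda_kA(x^k)\big),\tag{1.1}$$

and then

$$x^{k+1}=P_{H_k}\big(x^k-\lambda_kA(y^k)\big)\quad\text{or}\quad x^{k+1}=y^k+\lambda_k\big[A(x^k)-A(y^k)\big],\tag{1.2}$$

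where $H_k=\{z:\langle x^k-\lambda_kA(x^k)-y^k,z-y^k\rangle\le0\}$. They set $\alpha_{k+1}=\alpha_k$ if

$$\lambda_k\|A(x^k)-A(y^k)\|\le\rho\|x^k-y^k\|,\tag{1.3}$$

and $\alpha_{k+1}=\xi\alpha_k$ otherwise.

By [7, Corollary 4.1], these algorithms also test solvability: under the assumptions made there, $\{x^k\}$ converges if and only if a solution exists. What a finite run can show is measured by

$$R_k:=\max_{j\le k}\|x^j-x^0\|.$$

Indeed, the proofs in [7] give $\|x^k-x^*\|\le\|x^0-x^*\|+c$ for every solution $x^*$, with an explicit $c$. So $k$ iterations exclude solutions closer to $x^0$ than $(R_k-c)/2$. We ask how fast $R_k$ must grow when the problem is unsolvable by a positive margin.

For monotone problems the growth is linear. This goes back to Pazy's theorem [11] on nonexpansive iterations; see [13] for recent results on unbounded convex functions. The direction of escape of nonexpansive iterations is studied in [3, 12]. For pseudomonotone problems, Wang et al. [16] and Chen [6] modified the extragradient algorithm so that unsolvability can be recognized from divergence. We know of no sharp rate of escape in the pseudomonotone case.

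We prove the following for bounded, uniformly continuous, pseudomonotone mappings with a positive margin. Here $c>0$ depends on the problem and on the run.

| Dimension | Lower bound | Example |
|---|---|---|
| $m\le2$ | $R_k\ge ck$ for large $k$ | constant $A$ |
| $m=3$ | $R_k\ge ck^{3/4}$ infinitely often | $R_k=O(k^{3/4})$ |
| $m\ge3$ | $R_k\ge c\sqrt k$ for large $k$ | $\liminf R_k/(\varphi(k)\sqrt k)=0$, for any given $\varphi\to\infty$ |
| $m\to\infty$ | $R_k\ge c\sqrt k$ for large $k$ | $R_k=O(k^{1/2+O(\log m/m)})$ |

The bound $c\sqrt k$ is a standard Fejér estimate. The contribution lies in the other entries.

The exponent $3/4$ has a geometric explanation. The iterates can follow a helix of radius $r$ and slope $1/S$ for about $r^2$ steps, rising by $r^2/S$. Pseudomonotonicity then forces them to rise by about $rS$ before they can enter another helix of that radius. The total rise is smallest for $S=\sqrt r$, when it is of order $r^{3/2}$.

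Section 2 collects the tools, and Section 3 proves the lower bounds. Section 4 constructs a family of slow problems, from which Section 5 draws the examples.

## 2 Preliminaries

We write $N_C$ for the normal cone of $C$. The following facts are classical. Part (ii) is the Debrunner–Flor extension theorem applied to the inverse operator.

**Proposition 2.1** ([8], [1, Chapters 21 and 24])**.**

(i) *The variational inequality of a continuous mapping on a nonempty compact convex set has a solution.*

(ii) *If $Y\subset\mathbb R^m$ is compact and convex, every nonempty monotone subset of $\mathbb R^m\times Y$ extends to a maximal monotone operator with domain $\mathbb R^m$ and values in $Y$.*

(iii) *If the $B_i$ are maximal monotone with full domain and the $L_i$ are linear, then $B=\sum_iL_i^TB_iL_i$ is maximal monotone. Every nonempty compact convex set $Q$ contains a point $y$ such that $\langle v,z-y\rangle\ge0$ for some $v\in B(y)$ and all $z\in Q$.*

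**Definition 2.2.** The mapping $A$ is *pseudomonotone* on $C$ if $\langle A(y),x-y\rangle\ge0$ implies $\langle A(x),x-y\rangle\ge0$ whenever $x,y\in C$.

**Definition 2.3.** Let $\kappa>0$. A sequence $\{a_k\}\subset\mathbb R^m$ with $a_0=0$ is *$\kappa$-centred* if its steps $v_j=a_{j+1}-a_j$ have norm at most $1$ and, for every finite nonempty $J\subset\mathbb N$, there is a point $z$ within distance $1$ of $\operatorname{conv}\{a_j:j\in J\}$ such that

$$\|a_{j+1}-z\|^2\le\|a_j-z\|^2-\kappa\quad\forall j\in J.\tag{2.1}$$

A *stretch* $I=[k,l]$ consists of the points $a_k,\dots,a_l$ and the $|I|=l-k$ steps between them. A *centre* of a union of stretches is a point $z$ as above for the set of their steps. Summing (2.1), we see that a stretch of diameter at most $d$ satisfies

$$\kappa|I|\le(d+1)^2.\tag{2.2}$$

In the next two lemmas, $\{a_k\}$ is $\kappa$-centred and $\hat R_k=\max_{j\le k}\|a_j\|$. The first uses a familiar property of Fejér monotone sequences; compare [2, Proposition 2.4].

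**Lemma 2.4.** *Let $z_N$ be a centre of $[0,N]$, and let $z_N/\|z_N\|\to u$ along a subsequence. Then $\{\langle a_k,u\rangle\}$ is nondecreasing, and $\liminf\langle a_N,u\rangle/\hat R_N\ge1/2$ along that subsequence.*

*Proof.* We have $\sqrt{\kappa N}\le\|z_N\|\le\hat R_N+1$. Dividing (2.1) by $\|z_N\|$ and passing to the limit gives $\langle v_j,u\rangle\ge0$. Choose $j\le N$ with $\|a_j\|=\hat R_N$. From $\|a_j-z_N\|\le\|z_N\|$ we get $\langle a_j,z_N\rangle\ge\hat R_N^2/2$. Hence $\langle a_N,u\rangle\ge\langle a_j,u\rangle\ge(1/2-o(1))\hat R_N$. □

**Lemma 2.5.** *There is $c_1=c_1(\kappa)$ such that, for every unit vector $e$ and every stretch $I$ of diameter at most $d$,*

$$|I|\le c_1(V+d+1),$$

*where the transverse length $V$ is the sum of $\|P_{e^\perp}v_j\|$ over the steps of $I$.*

*Proof.* Cut $I$ into *moves*, each ending when the distance from its first point first reaches $16$. The last move may be incomplete. By (2.2), each move has at most $35^2/\kappa$ steps, so it suffices to count the complete moves.

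Call a complete move *steep* if its transverse length is at least $1$, and *flat* otherwise. There are at most $V$ steep moves. Every move changes $s=\langle\cdot,e\rangle$ by at most $17$ in absolute value, and a flat move changes it by at least $15$. Ignoring the steep moves, group the flat ones into maximal runs of equal sign. If the first run has $N$ moves, then $15N\le d+17V$.

Consider a later run with $N$ moves, say negative ones. Let $I_1$ be the positive flat move preceding it, and translate so that $s=0$ at the end of $I_1$. Let $I_2$ be the final part of the last move of the run, starting when $s$ has first dropped by at least $8$ within that move. Let $V'$ be the transverse length from the start of $I_1$ to the end of $I_2$. The midpoints of the chords of $I_1$ and $I_2$ satisfy, respectively,

$$s\ge-8.5,\qquad s\le-15(N-1)-11.5+17V'.$$

A centre $z$ of $I_1\cup I_2$ is closer to the end of each chord than to its start. Its transverse distance from both midpoints is at most $V'+1$. The transverse component of each chord is smaller than its component along $e$. Therefore

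$$-8.5-(V'+1)\le s(z)\le-15(N-1)-11.5+17V'+(V'+1),$$

which gives $N\le19V'$. The numbers $V'$ of all runs add up to at most $2V$. So there are at most $41V+d$ complete moves. □

## 3 Main Results

**Assumption 3.1.** Throughout this section we suppose that:

(B1) $A$ is pseudomonotone on $C$;

(B2) $A$ is bounded and uniformly continuous on $\mathbb R^m$;

(B3) $\sigma:=\inf\{\|w\|:w\in A(y)+N_C(y),\ y\in C\}>0$.

Conditions (B1) and (B2) imply conditions (A1)–(A3) of [7] and make every $\alpha_0>0$ admissible there. Condition (B3) is the positive margin of unsolvability. We denote by $\{x^k\}$ the sequence generated by either algorithm (1.1)–(1.3).

**Lemma 3.2.** *The step sizes $\lambda_k$ are bounded away from zero. There are $k_0$ and $\Lambda,\kappa>0$ such that $a_k=(x^{k_0+k}-x^{k_0})/\Lambda$ is $\kappa$-centred.*

*Proof.* The vector $x^k-\lambda_kA(x^k)-y^k$ lies in $N_C(y^k)$, and $y^k=P_{H_k}(x^k-\lambda_kA(x^k))$. Hence both updates in (1.2) satisfy

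$$w^k:=\frac{x^k-x^{k+1}}{\lambda_k}\in A(y^k)+N_C(y^k),\qquad\|x^{k+1}-y^k\|\le\lambda_k\|A(x^k)-A(y^k)\|.\tag{3.1}$$

This is the inexact proximal form used in [14]. With $M=\sup\|A\|$ and $k\ge1$, it follows that

$$\|x^k-y^k\|\le\operatorname{dist}(x^k,C)+\alpha_k\le2M\alpha_{k-1}+\alpha_k.$$

In particular, $\|x^k-y^k\|$ and $\|x^{k+1}-x^k\|$ are bounded by some $\Lambda$.

If (1.3) failed infinitely often, then $\alpha_k\to0$ and $\|x^k-y^k\|\to0$. Along the failures we would have $\|w^k\|\le(1+1/\rho)\|A(x^k)-A(y^k)\|\to0$, contradicting (B3). So (1.3) holds for all $k\ge k_0$, and $\lambda_k\ge\lambda$ for some $\lambda>0$. For these $k$,

$$\|x^{k+1}-y^k\|\le\rho\|x^k-y^k\|,\qquad\lambda\sigma\le\|x^{k+1}-x^k\|\le2\|x^k-y^k\|.$$

Let $J$ be a finite set of such indices, and let $z$ solve the variational inequality of $A$ on $\operatorname{conv}\{y^j:j\in J\}$. By (B1), $\langle w^j,y^j-z\rangle\ge\langle A(y^j),y^j-z\rangle\ge0$ for $j\in J$. Thus

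$$\begin{aligned}\|x^{j+1}-z\|^2-\|x^j-z\|^2&=\|x^{j+1}-y^j\|^2-\|x^j-y^j\|^2-2\lambda_j\langle w^j,y^j-z\rangle\\&\le-(1-\rho^2)\lambda^2\sigma^2/4.\end{aligned}$$

Translating and dividing by $\Lambda$ completes the proof. □

**Theorem 3.3.** *Under Assumption 3.1, there is $c>0$ such that $R_k\ge c\sqrt k$ for all large $k$. If $m\le2$, there is $c>0$ such that $R_k\ge ck$ for all large $k$.*

*Proof.* It suffices to consider $\hat R_k$. The first bound follows from (2.2). For $m=2$, apply Lemma 2.5 to $[0,k]$ with $e$ orthogonal to a vector $u$ from Lemma 2.4. Then $V=\langle a_k,u\rangle\le\hat R_k$, so $k\le c_1(3\hat R_k+1)$. For $m=1$ we have $V=0$. □

For the next two lemmas, let $\{a_k\}\subset\mathbb R^3$ be $\kappa$-centred. By Lemma 2.4 we can choose orthonormal coordinates $a_k=(p_k,t_k)\in\mathbb R^2\times\mathbb R$ in which the *height* $t_k$ is nondecreasing. We call $p_k$ the *horizontal* part. The first lemma shows that a slow stretch keeps the sequence from spiralling outwards over a long range of heights.

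**Lemma 3.4.** *There is $K=K(\kappa)\ge200$ with the following property. Let $r\ge S\ge K$ and $d\ge1$. Let $W$ be a stretch of diameter at most $d$ with $|W|\ge Sd$ and final height $t_W$. Let $o$ be the horizontal part of a centre of $W$, and assume that $\|p_j-o\|\le r$ on $W$. Let $I=[k,l]$ be a stretch on which $d\le t_j-t_W\le rS/K$.*

(a) *If $r/16\le\|p_j-o\|\le r$ on $I$, then $\|p_l-o\|^2+\frac\kappa2|I|\le\|p_k-o\|^2+\frac{r^2}{200}$.*

(b) *If $\|p_k-o\|<r/16$, then $\|p_j-o\|<r/8$ on $I$.*

*Proof.* If (b) failed, we could apply (a) between the last exit from the disc of radius $r/16$ and the first arrival at radius $r/8$. This would give $r^2/64\le(r/16+1)^2+r^2/200$, which is false. So we only need to prove (a).

Translate so that $o=0$ and $t_W=0$. The constants in $O(\cdot)$ depend only on $\kappa$, and $K$ is chosen large in terms of them. By (2.2), $d\ge\kappa K/4$, so $d$ is large too.

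**Claim 1:** *If $\|a_j-z\|$ is nonincreasing on $W$, where $z=(\zeta,s)$, then $\|\zeta\|\le16c_1(d+|s|)/S$.*

Let $z^0=(0,s^0)$ be the given centre, so that $|s^0|\le2d$. For the steps of $W$ put

$$\delta_j=\|a_j-z^0\|^2-\|a_{j+1}-z^0\|^2\ge0,\qquad X_j=\langle v_j,z-z^0\rangle.$$

The hypothesis says that $\delta_j+2X_j\ge0$. Hence $|X_j|\le X_j+\delta_j$, and

$$\sum|X_j|\le d\|z-z^0\|+4d^2.$$

Assume $\zeta\ne0$ and let $V_0=\sum|\langle p_{j+1}-p_j,\zeta/\|\zeta\|\rangle|$. Since the height is monotone, $\sum|X_j|\ge\|\zeta\|V_0-d|s-s^0|$. Lemma 2.5, with $e$ horizontal and orthogonal to $\zeta$, gives $Sd\le c_1(V_0+3d)$. Combining these estimates, we obtain $(S/c_1-4)\|\zeta\|\le8d+2|s|$. The claim follows for $K\ge8c_1$.

Put $E_j=\|p_j\|^2+\kappa j/2$. Cut $I$ into parts, each ending when the height first reaches $1.01$ times its initial value $h$. These initial values grow geometrically and lie in $[d,rS/K]$. It therefore suffices to show that

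$$E_j\text{ increases by at most }O(rh/S)\text{ over one part},\tag{3.2}$$

because the total increase is then at most $O(r^2/K)\le r^2/200$. Fix a part, on which $h\le t_j\le1.01h+1$, and set $\tau=48c_1h/S=O(r/K)$.

**Claim 2:** *If a substretch $[i,i']$ of this part has horizontal diameter at most $r/32$, then*

$$E_{i'}-E_i+\frac\kappa2(i'-i)+\frac h{100}(t_{i'}-t_i)\le r\tau.\tag{3.3}$$

Let $z=(\zeta,s)$ be a centre of $W\cup[i,i']$. Then $|s|\le2h$, so Claim 1 gives $\|\zeta\|\le\tau$. The point $z$ is within distance $1$ of a point $\theta b+(1-\theta)b^0$, where $\theta\in[0,1]$ and $b$, $b^0$ lie in the convex hulls of $[i,i']$ and $W$, respectively. The horizontal part of $b$ has norm at least $r/32$. Thus

$$\theta r/32-(1-\theta)r\le\tau+1\le r/64,$$

so $\theta\le65/66$. As $b^0$ has nonpositive height, $s\le\frac{65}{66}(1.01h+1)+1\le0.995h$. Summing (2.1) over $[i,i']$ yields

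$$\|p_{i'}\|^2-\|p_i\|^2+\kappa(i'-i)+(t_{i'}-t_i)(t_{i'}+t_i-2s)\le2\langle\zeta,p_{i'}-p_i\rangle,$$

and (3.3) follows.

Cut the part into *pieces*, each ending when the horizontal distance from its first point first reaches $r/100$. Claim 2 applies within every piece. Group the pieces into *blocks* of $G=1000$ complete pieces, allowing one incomplete block at the end. For $i\le i'$ in one block,

$$E_{i'}-E_i+\frac\kappa2(i'-i)+\frac h{100}(t_{i'}-t_i)\le Gr\tau.\tag{3.4}$$

Call a complete block *tight* if $E_j$ drops by at most $2Gr\tau$ from its start to its end. By (3.4), a tight block has $O(r\tau)$ steps and height gain $O(r\tau/h)=O(r/S)$, and $E_j$ varies by $O(r\tau)$ on it. Consequently, it lies within distance $O(r/K)$ of a horizontal circle of radius $r'\in[r/16,r]$ centred on the vertical axis.

**Claim 3:** *The convex hull of the points $p_j$ of a tight block contains $0$.*

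Each piece changes the polar angle by $\pm\psi+O(1/K)$, where $\psi=2\arcsin(r/(200r'))\in[0.01,0.17]$. Suppose that two consecutive pieces have opposite signs, and let $z=(\zeta,s)$ be a centre of their union.

The second piece ends within $O(r/K)$ of the start of the first. Since $\|a_j-z\|^2$ is monotone on the two pieces, it varies there by $O(r^2/K)$, and therefore so does $\langle p_j,\zeta\rangle$. The endpoints of the first piece and a point of it near the middle angle form a triangle whose area is at least a fixed multiple of $r^2$. Hence $\|\zeta\|=O(r/K)$. However, $\zeta$ is within $r/50+3$ of the horizontal part of the common endpoint of the pieces, so $\|\zeta\|\ge r/30$. This is a contradiction for large $K$.

Thus all pieces turn the same way, through a total angle of at least $10-O(1/K)>2\pi$. A single step turns by $O(1/K)$, so the points $p_j$ do not lie in an open half-plane bounded by a line through $0$. This proves the claim.

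In each tight block $Q$, choose convex weights for which the mean of $p_j$ is $0$. Let $\bar E_Q$ and $\bar t_Q$ be the corresponding means of $E_j$ and $t_j$. Let $Q,Q'$ be adjacent tight blocks, and let $(\zeta,s)$ be a centre of their union. On this union $|s-t_j|=O(r/S)$, because $r/S\ge1$. For $i\in Q$ and $i'\in Q'$, (2.1) gives

$$E_{i'}-E_i\le2\langle\zeta,p_{i'}-p_i\rangle+O(r/S)(t_{i'}-t_i).$$

Averaging removes the term containing $\zeta$:

$$\bar E_{Q'}-\bar E_Q\le O(r/S)(\bar t_{Q'}-\bar t_Q).$$

Sum this over a maximal run of tight blocks, and use (3.4) in its first and last blocks. We find that $E_j$ increases over the run by at most $2Gr\tau$ plus $O(r/S)$ times the height gained. Every run except possibly the last is followed by a complete block that is not tight, whose drop cancels the term $2Gr\tau$. The incomplete block contributes at most $Gr\tau$. The total increase is at most $3Gr\tau+O(rh/S)$, which proves (3.2). □

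**Lemma 3.5.** *There is $c_2=c_2(\kappa)$ such that, for $r\ge1$, every stretch with horizontal diameter at most $r$ and height gain at most $r^{3/2}$ has at most $c_2r^2$ steps.*

*Proof.* Let $F(r)$ be the largest number of steps of such a stretch. By (2.2), $F$ is bounded on bounded intervals, so we may assume that $r$ is large.

Cut the stretch into at most $\sqrt r+1$ parts of height gain at most $r+1$. Each has diameter at most $d=2r$. Put $S=K\sqrt r$, and let $W$ be the first part with at least $Sd$ steps. The parts before $W$, or all parts if there is no such $W$, contain at most $4Kr^2$ steps. By (2.2), there are $O(r^2)$ steps from the start of $W$ until the height reaches $t_W+d$.

Lemma 3.4 applies to the rest of the stretch with $2r$ in place of $r$. By (a), after $O(r^2)$ further steps either the stretch ends or $\|p_j-o\|<r/8$. By (b), what remains has horizontal diameter at most $r/2$. Since $2^{3/2}<3$, it can be cut into at most three stretches of height gain at most $(r/2)^{3/2}$. Hence

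$$F(r)\le O(r^2)+3F(r/2),$$

and induction gives $F(r)=O(r^2)$. □

**Theorem 3.6.** *Under Assumption 3.1 with $m=3$,*

$$\limsup_{k\to\infty}\frac{R_k}{k^{3/4}}>0.$$

*Proof.* Suppose that $\hat R_k=o(k^{3/4})$ for the sequence of Lemma 3.2.

**Claim 1:** *The coordinates can be chosen so that $t_k$ is nondecreasing and $\hat R_k\le3t_k$ for large $k$.*

Let $u\ne u'$ be cluster points of $z_N/\|z_N\|$ in Lemma 2.4. They are not opposite, since otherwise $\langle a_k,u\rangle$ would vanish identically. Take a unit vector $e$ orthogonal to both. Then $\|P_{e^\perp}v_j\|\le c\langle v_j,u+u'\rangle$ for a constant $c$, and Lemma 2.5 gives $k=O(\hat R_k)$, a contradiction. So the cluster point is unique, and the claim follows from Lemma 2.4.

Let $N(h)$ be the first index with $t_k\ge h$. Our supposition implies that

$$N(h)/h^{4/3}\to\infty.\tag{3.5}$$

Put $q(h)=h^{-2/3}\max_{j\le N(9h)}\|p_j\|$.

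**Claim 2:** *For large $h$, $q(64h)\le\frac58\max\{q(h),1\}$.*

Let $g=h^{2/3}\max\{q(h),1\}$. We apply Lemma 3.4 with

$$W=[0,N(h)],\quad I=[N(9h),N(576h)],\quad d=7h,\quad S=9Kh^{1/3},\quad r=64g.$$

For large $h$ we have $r\ge S\ge K$. The diameter of $W$ is at most $d$ by Claim 1, and $|W|\ge Sd$ by (3.5). On $I$ we have $d\le t_j-t_W\le576h\le rS/K$. Since $\|o\|\le g+1$, we also have $\|p_j-o\|\le2g+1<r/16$ for $j\le N(9h)$. Part (b) now gives $\|p_j\|\le8g+\|o\|\le10g$ for $j\le N(576h)$, which is the claim.

By Claim 2, $q(h)\le1$ for arbitrarily large $h$. For such $h$, Lemma 3.5 applies to $[0,N(h)]$ with $r=2h^{2/3}$ and gives $N(h)\le4c_2h^{4/3}$. This contradicts (3.5). □

**Remark 3.7.** (a) If $A$ is also monotone on $C$, the argument behind Pazy's theorem gives linear escape in every dimension. The closure of the range of $A+N_C$ is then convex. Its element $\bar w$ of least norm satisfies $\langle x^0-x^k,\bar w\rangle\ge\sigma^2\sum_{j<k}\lambda_j$ by (3.1).

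(b) For steepest descent curves of quasiconvex functions, Manselli and Pucci [10] bounded the length by a multiple of the diameter in each dimension. Theorem 3.3 is a planar analogue for pseudomonotone iterations. Example 5.1 shows that it has no counterpart in $\mathbb R^3$.

## 4 Further Analysis

We now turn to the optimality of these bounds. When $C=\mathbb R^m$, both algorithms become

$$y^k=x^k-\lambda_kA(x^k),\qquad x^{k+1}=x^k-\lambda_kA(y^k).\tag{4.1}$$

**Theorem 4.1.** *Let $n\ge1$ and $m=2n+1$. Let the sequences $r_j,S_j,T_j$ $(j\ge1)$ satisfy*

$$\begin{gathered}r_{j+1}\ge10r_j,\qquad T_{j+1}\ge4T_j,\qquad1\le S_j\le r_j/100,\\ S_jT_j\ge nr_j^2,\qquad T_l\ge1000S_jr_l\quad\text{for }l\ge j+n.\end{gathered}\tag{4.2}$$

*Then there is a pseudomonotone mapping $A$ on $\mathbb R^m$ with*

$$\|A(x)\|=1,\qquad\|A(x)-A(x')\|^2\le2\|x-x'\|\quad\forall x,x',$$

*such that every sequence (4.1) with $x^0=0$ and $\lambda_k\in(0,1]$ satisfies*

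$$\|x^k\|\le3T_j\quad\text{whenever }k<r_j^2/10.\tag{4.3}$$

In particular, Assumption 3.1 holds with $\sigma=1$, and (4.3) applies to both algorithms of [7] when $\alpha_0\le1$. The proof occupies the next two subsections. Note that (4.2) implies $r_j\ge100$ and $T_j\ge100nr_j$.

### 4.1 Construction of the mapping

For $j\ge1$ put $o_j=(4r_j,0)\in\mathbb R^2$. For $j\le0$ put $o_j=0$ and $T_j=-\infty$. Let $\eta_0=1$ and $\eta_j=\eta_{j-1}/(2r_j^2)$, and set $\eta(t)=\eta_j$ for $T_j\le t<T_{j+1}$, $j\ge0$. Denote by $p^\perp$ the rotation of $p\in\mathbb R^2$ through a right angle. We prescribe values on the following subsets of $\mathbb R^3$:

- on the axis $Z_j=\{(o_j,t):T_j\le t\le T_{j+n}-1\}$, $j>-n$, the value $(0,-\eta(t))$;
- on the cylinder $U_j=\{(p,t):\|p-o_j\|\le8r_j,\ T_j\le t\le2T_j\}$, $j\ge1$, the value $\eta_j\big(\frac{S_j}{r_j}(p-o_j)^\perp,-1\big)$.

Put $U_j=\emptyset$ for $j\le0$. For $1\le i\le n$, let $\Gamma_i$ be the graph formed by these values for $j\equiv i\pmod n$.

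**Claim 1:** *Each $\Gamma_i$ is monotone.*

For two of its points $(p,t)$, $(p',t')$ with $t\le t'$, the monotonicity product equals $X_0+X+X'$, where

$$X_0=(\eta(t)-\eta(t'))(t'-t)\ge0.$$

Here $X=\eta_j\frac{S_j}{r_j}\langle(p-o_j)^\perp,o_j-p'\rangle$ if $(p,t)\in U_j$, and $X=0$ otherwise. The term $X'$ is defined symmetrically.

If both points lie in $U_j\cup Z_j$, then $X+X'=0$. Otherwise they lie in $U_j\cup Z_j$ and $U_l\cup Z_l$, respectively, with $l\ge j+n$. If $(p,t)\in U_j$, then

$$X_0\ge\eta_jT_l/4,\qquad|X|\le104\eta_jS_jr_l\le X_0/2.$$

If $(p',t')\in U_l$, then $t'-t\ge1$, and so

$$X_0\ge\eta_{l-1}/2,\qquad|X'|\le48\eta_lS_lr_l\le X_0/2.$$

This proves the claim.

By Proposition 2.1(ii), $\Gamma_i$ extends to a maximal monotone operator $B_i$ with domain $\mathbb R^3$ whose values have the form $(b,-\beta)$ with $\beta\ge0$. In the interior of each of its cylinders, $B_i$ takes only the prescribed value, because the prescribed mapping is continuous there. For $x=(p_1,\dots,p_n,t)\in\mathbb R^m$ define

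$$B(x)=\Big\{\Big(b_1,\dots,b_n,-\sum_i\beta_i\Big):(b_i,-\beta_i)\in B_i(p_i,t)\Big\}.$$

This operator has no zero. Indeed, a zero would give $0\in B_1(p_1,t)$, which violates monotonicity with any axis point of $\Gamma_1$ above height $t$.

We obtain $A$ from $B$ by a variant of the ball-constrained proximal step; compare [4]. Let $D$ be the sum of the closed unit ball and the set $\{(g_1,\dots,g_n,0):\|g_i\|\le1\}$. Apply Proposition 2.1(iii) to $Q=x-D$. It gives $\tilde x$ and $v\in B(\tilde x)$ such that $x-\tilde x$ maximizes $\langle v,\cdot\rangle$ on $D$. This means that

$$x=\tilde x+u+g,\quad u=\frac v{\|v\|},\quad g=(g_1,\dots,g_n,0),\quad\|g_i\|\le1,\quad\langle u_i,g_i\rangle=\|u_i\|.\tag{4.4}$$

For two such decompositions we have $\langle v-v',\tilde x-\tilde x'\rangle\ge0$ and $\langle v-v',g-g'\rangle\ge0$. Hence

$$\langle v-v',x-x'\rangle\ge\langle v-v',u-u'\rangle=\tfrac12(\|v\|+\|v'\|)\|u-u'\|^2.\tag{4.5}$$

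It follows that $\|u-u'\|^2\le2\|x-x'\|$. So $A(x):=u$ is well defined and has the required norm and modulus of continuity. If $\langle u',x-x'\rangle\ge0$, then (4.5) gives $\langle v,x-x'\rangle\ge0$. Thus $A$ is pseudomonotone.

### 4.2 Behaviour of the iterates

Write $x^k=(p_1^k,\dots,p_n^k,t_k)$. Decompose $y^k$ as in (4.4), with base point $(\tilde p_1,\dots,\tilde p_n,\tilde t)$ and $v=(b_1,\dots,b_n,-\sum\beta_i)$. Put $\nu_k=\lambda_k/\|v\|$. Then

$$p_i^{k+1}=p_i^k-\nu_kb_i,\qquad t_{k+1}=t_k+\nu_k\sum_i\beta_i,\qquad\|\tilde p_i-p_i^k\|\le3,\qquad|\tilde t-t_k|\le2.$$

For every $o\in\mathbb R^2$, expanding the square and using (4.4) gives

$$\|p_i^k-o\|^2-\|p_i^{k+1}-o\|^2=2\nu_k\langle b_i,\tilde p_i-o\rangle+\vartheta,\tag{4.6}$$

where

$$\vartheta=(2\lambda_k-\lambda_k^2)\|u_i\|^2+2\lambda_k\big(\|u_i\|+\lambda_k\langle u_i,A(x^k)_i\rangle\big)\in[0,6].$$

Suppose that $j\equiv i\pmod n$ and $T_j\le\tilde t\le T_{j+n}-1$. Monotonicity with the axis point $(o_j,\tilde t)$ gives

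$$\langle b_i,\tilde p_i-o_j\rangle\ge0,\quad\text{and hence}\quad\|p_i^{k+1}-o_j\|\le\|p_i^k-o_j\|.\tag{4.7}$$

**Claim 2:** *Let $j\ge1$ and $i\equiv j\pmod n$. Then $\|p_i^k\|\le2r_j$ up to and including the first index with $t_k\ge T_j+3$. At that index, $2r_j\le\|p_i^k-o_j\|\le6r_j$.*

We use induction on $j$. Consider first the indices up to the first one with $t_k>T_j-3$. If $j\le n$, then $p_i^k=0$ there by (4.7). If $j>n$, the induction hypothesis and (4.7) give $\|p_i^k\|\le10r_{j-n}\le r_j$ there, and $\|p_i^k-o_{j-n}\|\le6r_{j-n}$ at the last of these indices.

The steps with $|t_k-T_j|<3$ raise the height by at most $7$ in total. Those with $\tilde t\le T_j-1$ do not increase $\|p_i^k-o_{j-n}\|$.

Consider one of the other steps, assuming that $\|p_i^k\|\le2r_j$ so far. For $\|e\|\le1$, the point $(\tilde p_i+e,\tilde t+9S_j)$ lies in $U_j$, and its value has nonnegative inner product with $(-e,-9S_j)$. Monotonicity then gives $\langle b_i,e\rangle\le9S_j\beta_i$. Therefore $\|p_i^{k+1}-p_i^k\|\le9S_j(t_{k+1}-t_k)$. These steps add at most $63S_j\le r_j$ to the distance from $o_{j-n}$, and the claim follows.

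By Claim 2 and (4.7), if $t_k\le2T_j$ then $\|p_i^k\|\le10r_j$ for all $i$, and so $\|x^k\|\le3T_j$. The next claim therefore yields (4.3).

**Claim 3:** *If $k<r_j^2/10$, then $t_k\le2T_j$.*

Suppose that the height exceeds $2T_j$ after fewer than $r_j^2/10$ steps. Let $i\equiv j\pmod n$. While $T_j+3\le t_k\le2T_j-3$, the point $(\tilde p_i,\tilde t)$ is interior to $U_j$, so $\langle b_i,\tilde p_i-o_j\rangle=0$. By (4.6), $\|p_i^k-o_j\|^2$ falls by at most $6$ per step, starting from at least $4r_j^2$. Hence, on these steps,

$$\|\tilde p_i-o_j\|\ge r_j,\qquad\|v\|\ge\|b_i\|\ge\eta_jS_j,\qquad\nu_k\eta_j\le1/S_j.$$

Now consider the steps with $\frac32T_j\le t_k\le2T_j-3$. Together they raise the height by at least $T_j/2-4$, and on each of them $\tilde t-T_j\ge T_j/3$. Let $1\le i'\le n$, and choose $l\equiv i'\pmod n$ with $j-n<l\le j$. Monotonicity with the axis point $(o_l,T_j)$, together with (4.7), gives

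$$\beta_{i'}\le\eta_j+\frac3{T_j}\langle b_{i'},\tilde p_{i'}-o_l\rangle.$$

By (4.6), the sum of $\nu_k\langle b_{i'},\tilde p_{i'}-o_l\rangle$ over these steps is at most $\frac12(6r_j)^2$. Using (4.2), we conclude that

$$\frac{T_j}2-4\le n\Big(\frac{r_j^2}{10S_j}+\frac{54r_j^2}{T_j}\Big)\le\frac{T_j}{10}+\frac{T_j}{100}.$$

This is impossible, since $T_j\ge10^4$. The proof of Theorem 4.1 is complete. □

## 5 Examples

Each choice below satisfies (4.2). Each resulting mapping extends to higher dimensions by appending zero components.

**Example 5.1.** *(Theorem 3.6 is sharp.)* Let $n=1$ and

$$r_j=100^{j+1},\qquad S_j=\sqrt{r_j},\qquad T_j=1000r_j^{3/2}.$$

If $r_{j-1}^2/10\le k<r_j^2/10$, then $R_k\le3T_j=O(r_{j-1}^{3/2})$. Thus $R_k=O(k^{3/4})$ in $\mathbb R^3$. In particular $x^k/k\to0$, although $\|A\|\equiv1$ and, by Lemma 3.2, the steps of the algorithms of [7] have length bounded away from zero.

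**Example 5.2.** *(The bound $\sqrt k$ is sharp in $\mathbb R^3$.)* Let $\varphi(k)\to\infty$ be given. Take $n=1$, $r_0=100$ and

$$S_j=r_j/100,\qquad T_j=10r_{j-1}r_j.$$

Choose $r_j\ge10r_{j-1}$ so large that $k_j=\lfloor r_j^2/20\rfloor$ satisfies $\varphi(k_j)\ge jr_{j-1}$. Then $R_{k_j}\le3T_j\le150r_{j-1}\sqrt{k_j}$, and so

$$\liminf_{k\to\infty}\frac{R_k}{\varphi(k)\sqrt k}=0.$$

**Example 5.3.** *(High dimensions.)* Let $n\ge2$ and $\gamma=n^{1/n}$. Choose $r_0\ge(10n)^n$ with $r_0^{\gamma-1}\ge10$, and put

$$r_j=r_0^{\gamma^j},\qquad S_j=r_j/100,\qquad T_j=10r_j^{1+1/n}.$$

The last condition of (4.2) holds because $r_j\le r_l^{1/n}$ for $l\ge j+n$. As in Example 5.1, we obtain in $\mathbb R^{2n+1}$

$$R_k=O(k^{\omega_n}),\qquad\omega_n=\frac12n^{1/n}\Big(1+\frac1n\Big)=\frac12+O\Big(\frac{\log n}n\Big).$$

Since $\omega_8<3/4$, the conclusion of Theorem 3.6 fails for $m\ge17$.

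## 6 Conclusion

We have quantified the solvability test of [7] for bounded, uniformly continuous, pseudomonotone mappings whose residual is bounded away from zero.

1. In dimension at most two, $R_k$ grows linearly, as it does for monotone mappings.
2. In dimension three, the best order guaranteed at all large iterations is $k^{1/2}$, and the best order guaranteed infinitely often is $k^{3/4}$.
3. The exponent guaranteed infinitely often tends to $1/2$ as the dimension grows.

The examples hold for all step sizes in $(0,1]$, so a line search for these step sizes does not improve the orders. We have not determined the exact exponent in item 3 for fixed $m\ge4$, and we do not claim that the examples are Lipschitz continuous.
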